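# A PARTITION PROOF OF THE COMPARISON THEOREM FOR LARGE MARGIN CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

In their discussion of three papers on boosting, Bartlett, Jordan and McAuliffe [3] announced a comparison theorem for arbitrary surrogate losses, together with a characterization of the losses that yield consistency. These are Theorems 2 and 4 of [3], proved in [4]. We prove both directly from the definitions, keeping their numbering.

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\{\pm1\}$, where $\mathcal X$ is any nonempty measurable space, and let $\phi:\mathbb R\to[0,\infty)$ be any Borel function. The *risk* and the *$\phi$-risk* of a measurable $f:\mathcal X\to\mathbb R$ are

$$R(f)=P\big(\operatorname{sign}f(X)\ne Y\big),\qquad R_\phi(f)=\mathbf E\,\phi\big(Yf(X)\big).$$

Their infima over measurable $f$ are $R^*$ and $R_\phi^*$. As in [4], we set $\operatorname{sign}0=-1$; Section 4 explains why ties must be broken. The problem is to control $R(f)-R^*$ by $R_\phi(f)-R_\phi^*$.

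Earlier solutions work conditionally on $X$.

- Zhang [12] obtained explicit inequalities for convex losses. Bartlett, Jordan and McAuliffe [4] dropped convexity and found the best possible inequality.
- Steinwart [10] extended the method to general learning problems and settled the measurability questions it raises. Scott [9] gave a concise version of the argument of [4] that allows unequal costs.
- Later treatments, such as [1], [2] and [7], likewise integrate a pointwise inequality.

The standard proof ([4]; [9], Theorem 1) has three steps. The first introduces $\eta(x)=P(Y=1\mid X=x)$, identifies the Bayes rule and writes both excess risks as integrals. For the $\phi$-risk this means exchanging an infimum with an integral, which requires a measurable choice of near-minimizers. The second step is Jensen's inequality. The third shows that the bound is nontrivial, using the continuity of several concave and convex functions and the closedness of the convex hull of an epigraph.

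We omit the first step by comparing $f$ with an arbitrary competitor $g$ instead of the Bayes rule. The two functions determine a countable partition of $\mathcal X$, and it suffices to fit one constant on each cell. The second step then becomes a sum of linear inequalities, and the third becomes the construction of one straight line.

**1. The comparison inequality.** For $\eta\in[0,1]$, put $C_\eta(\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha)$ and

$$H(\eta)=\inf_{\alpha\in\mathbb R}C_\eta(\alpha),\qquad H^-(\eta)=\inf_{\alpha:\ \alpha(2\eta-1)\le0}C_\eta(\alpha).$$

Thus $0\le H\le H^-\le\phi(0)$. Since $C_{1-\eta}(-\alpha)=C_\eta(\alpha)$, both functions are symmetric about $1/2$.

DEFINITION 1. Define $\tilde\psi$ on $[0,1]$ by

$$\tilde\psi\big(|2\eta-1|\big)=H^-(\eta)-H(\eta).$$

The *$\psi$-transform* of $\phi$ is the convex closure $\psi$ of $\tilde\psi$, that is, the pointwise supremum of the lines $\theta\mapsto a\theta-b$ that lie below $\tilde\psi$ on $[0,1]$.

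Only lines with $a,b\ge0$ are needed. Indeed, $\tilde\psi(0)=0$ forces $b\ge0$, and a line with $a<0$ is then dominated by the zero line, which also lies below $\tilde\psi$. In particular, $\psi\ge0$.

THEOREM 2. *Every distribution $P$ and every measurable $f$ satisfy*

$$\psi\big(R(f)-R^*\big)\le R_\phi(f)-R_\phi^*.$$

PROOF. Fix a line $a\theta-b$ below $\tilde\psi$ with $a,b\ge0$, a measurable $g:\mathcal X\to\mathbb R$ and $\varepsilon>0$. Partition $\mathcal X$ into countably many measurable cells according to the values of

$$\operatorname{sign}f,\qquad \operatorname{sign}g,\qquad \lfloor\phi(f)/\varepsilon\rfloor,\qquad \lfloor\phi(-f)/\varepsilon\rfloor.$$

For each cell $A_j$ of probability $p_j>0$, let $\eta_j=P(Y=1,X\in A_j)/p_j$. Let $\alpha_j$ be any value taken by $f$ on $A_j$, and choose $\beta_j$ with $C_{\eta_j}(\beta_j)\le H(\eta_j)+\varepsilon$. Then

$$R_\phi(f)\ge\sum_jp_jC_{\eta_j}(\alpha_j)-\varepsilon,\qquad R_\phi^*\le\sum_jp_jH(\eta_j)+\varepsilon<\infty.\tag{1}$$

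The first bound holds because $\phi(f)$ and $\phi(-f)$ vary by at most $\varepsilon$ on a cell. The second comes from the measurable function that equals $\beta_j$ on $A_j$ and $0$ on the null cells.

Given $X\in A_j$, each of $f$ and $g$ errs with probability $\eta_j$ or $1-\eta_j$. Let $d_j$ be this probability for $f$ minus that for $g$, so that $\sum_jp_jd_j=R(f)-R(g)$. We claim that

$$ad_j-b\le C_{\eta_j}(\alpha_j)-H(\eta_j).\tag{2}$$

If $d_j\le0$, the left side is nonpositive and the right side is nonnegative. If $d_j>0$, then $f$ predicts the less likely label on $A_j$, so $d_j=|2\eta_j-1|$ and $\alpha_j(2\eta_j-1)\le0$. The right side is then at least $\tilde\psi(d_j)\ge ad_j-b$.

Summing (2) with weights $p_j$ and using (1) gives

$$a\big(R(f)-R(g)\big)-b\le R_\phi(f)-R_\phi^*+2\varepsilon.$$

Let $\varepsilon\downarrow0$, and take the supremum over $g$ and over the line. □

**2. Calibration and consistency.** The bound in Theorem 2 yields consistency exactly when a wrong sign always has a positive cost, in the following sense.

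DEFINITION 3. The loss $\phi$ is *classification-calibrated* if $H^-(\eta)>H(\eta)$ whenever $\eta\ne1/2$.

THEOREM 4. *Each of the following statements implies the other two.*

1. *The loss $\phi$ is classification-calibrated.*
2. *A sequence $(\theta_i)$ in $[0,1]$ tends to $0$ if and only if $\psi(\theta_i)\to0$.*
3. *For every $P$ and all measurable $f_1,f_2,\ldots$ with $R_\phi(f_i)\to R_\phi^*$, we have $R(f_i)\to R^*$.*

PROOF. $1\Rightarrow2$. Fix $\varepsilon\in(0,1)$ and let $m=\inf_{[\varepsilon,1]}\tilde\psi$. Choose a convergent sequence $\eta_i\to\eta$ in $[(1+\varepsilon)/2,1]$ such that $m_i=H^-(\eta_i)-H(\eta_i)\to m$.

Let $0<\lambda<1$. For large $i$ we have $\eta_i\ge\lambda\eta$ and $1-\eta_i\ge\lambda(1-\eta)$, even when $\eta=1$. Since $\phi\ge0$, this gives $C_{\eta_i}\ge\lambda C_\eta$. Both $H^-(\eta_i)$ and $H^-(\eta)$ are infima over $\alpha\le0$, so for every $\beta\in\mathbb R$,

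$$\lambda H^-(\eta)\le H^-(\eta_i)\le C_{\eta_i}(\beta)+m_i\longrightarrow C_\eta(\beta)+m.\tag{3}$$

Taking the infimum over $\beta$ and letting $\lambda\uparrow1$ yields $m\ge H^-(\eta)-H(\eta)>0$.

Now, for all $\theta\in[0,1]$,

$$m(\theta-\varepsilon)\le\psi(\theta)\le\theta\,\tilde\psi(1).\tag{4}$$

For the lower bound, the line $m(\theta-\varepsilon)$ is at most $0$ on $[0,\varepsilon]$ and at most $m$ on $[\varepsilon,1]$, so it lies below $\tilde\psi$. For the upper bound, every line below $\tilde\psi$ satisfies $a\theta-b\le\theta(a-b)\le\theta\tilde\psi(1)$.

By (4), $\theta_i\to0$ implies $\psi(\theta_i)\to0$. Conversely, $\psi(\theta_i)\to0$ implies $\limsup\theta_i\le\varepsilon$, and $\varepsilon$ was arbitrary.

$2\Rightarrow3$. Put $\theta_i=R(f_i)-R^*$. Theorem 2 gives $\psi(\theta_i)\to0$, so $\theta_i\to0$.

$3\Rightarrow1$. If statement 1 fails, then by symmetry there are $\eta>1/2$ and $\alpha_i\le0$ with $C_\eta(\alpha_i)\to H(\eta)$. Take $X$ constant, $P(Y=1)=\eta$ and $f_i\equiv\alpha_i$. Then $R_\phi(f_i)\to H(\eta)=R_\phi^*$, whereas $R(f_i)=\eta>1-\eta=R^*$. □

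**3. Optimality.** The proof of the two theorems is complete. It is also remarked in [3] that Theorem 2 cannot be improved at any point. For completeness we verify this, using the two-point construction of [4].

PROPOSITION 5. *Suppose that a measurable set separates two points of $\mathcal X$. For every $\theta\in[0,1]$ and $\varepsilon>0$, there are $P$ and $f$ with*

$$R(f)-R^*=\theta,\qquad R_\phi(f)-R_\phi^*\le\psi(\theta)+\varepsilon.$$

PROOF. Let $v$ be the infimum of $p\tilde\psi(s)+(1-p)\tilde\psi(t)$ over $p,s,t\in[0,1]$ with $ps+(1-p)t=\theta$. Give the two points masses $p$ and $1-p$, and let $Y=1$ have probability $(1+s)/2$ at the first and $(1+t)/2$ at the second. At each point, let $f$ take a nonpositive value that nearly attains $H^-$. This is possible at probability $1/2$ too, since $C_{1/2}$ is even. The excess risk is $\theta$, and the excess $\phi$-risk can be made arbitrarily close to $v$. It remains to show that $v\le\psi(\theta)$, which is clear for $\theta=0$.

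If $0<\theta<1$, the definition of $v$ gives $v\le\tilde\psi(\theta)$ and

$$\sup_{s<\theta}\frac{v-\tilde\psi(s)}{\theta-s}\le\inf_{t>\theta}\frac{\tilde\psi(t)-v}{t-\theta}.$$

A line through $(\theta,v)$ with slope between these two numbers lies below $\tilde\psi$, so $v\le\psi(\theta)$.

If $\theta=1$, then $v=\tilde\psi(1)$, and we may assume $v>0$. The argument for (3), with $\eta=1$, shows that $\liminf_{t\uparrow1}\tilde\psi(t)\ge v$. Given $0<c<v$, we therefore have $\tilde\psi\ge c$ on some $[1-\delta,1]$ with $\delta>0$. The line through $(1-\delta,0)$ and $(1,c)$ lies below $\tilde\psi$, so $\psi(1)\ge c$. Let $c\uparrow v$. □

**4. Final remarks.**

*Ties.* In [3] the risk is written as $P(Yf(X)\le0)$, which counts a zero prediction as an error under both labels. Read literally, this would make Theorems 2 and 4 false. The hinge loss $\phi(\alpha)=\max(1-\alpha,0)$ has $H(\eta)=2\min(\eta,1-\eta)$ and $H^-\equiv1$, so it is calibrated and $\psi(\theta)=\theta$. If $Y$ is a fair coin independent of $X$, then $f\equiv0$ has excess $\phi$-risk $0$ but would have excess risk $1/2$. We have therefore used the definition in the full paper [4]. The two definitions give the same $R^*$, and the same $R(f)$ whenever $P(f(X)=0)=0$.

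*What is saved.* The Jensen calculation in [4] is itself short, and the simplification lies in the work around it. That calculation needs the conditional probability $\eta(x)$, the integral formula for $R(f)-R^*$ and the identity $R_\phi^*=\mathbf EH(\eta(X))$. For binary labels the last can be checked by hand, but it requires a separate argument: [2] and [9] refer to [10], while [1] assumes the required measurable choice. None of these three ingredients occurs above, where we condition only on events of positive probability. Likewise, (3) and (4) replace the continuity lemmas and the analysis of the epigraph. Apart from elementary properties of expectation, Theorems 2 and 4 use only the Bolzano–Weierstrass theorem on an interval.

*What is borrowed.* The statements, the pointwise comparison behind (2) and the one- and two-point examples come from [4]. Averaging affine minorants is the usual proof of Jensen's inequality. Compactness is used to make calibration uniform in [13], [11] and [9], Section 3, and the split at $\varepsilon$ behind (4) belongs to that line of work. Fitting constants on a partition is classical [6]. So is grouping cases by their predicted value [5], and partitions adapted to a class of competitors are central to [8]. Our contribution is the observation that one explicit partition, built from $f$ and a single competitor without reference to $P$, already gives the sharp inequality for every loss, together with the short derivation of Theorem 4 from (3) and (4).

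## REFERENCES

[1] ÁVILA PIRES, B. and SZEPESVÁRI, C. (2016). Multiclass classification calibration functions. Preprint. arXiv:1609.06385.

[2] AWASTHI, P., MAO, A., MOHRI, M. and ZHONG, Y. (2022). $\mathcal H$-consistency estimation error of surrogate loss minimizers. Preprint. arXiv:2205.08017.

[3] BARTLETT, P. L., JORDAN, M. I. and MCAULIFFE, J. D. (2004). Discussion. In Discussions of boosting papers, and rejoinders. *Ann. Statist.* **32** 85–134.

[4] BARTLETT, P. L., JORDAN, M. I. and MCAULIFFE, J. D. (2006). Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* **101** 138–156.

[5] DEGROOT, M. H. and FIENBERG, S. E. (1983). The comparison and evaluation of forecasters. *The Statistician* **32** 12–22.

[6] DEVROYE, L., GYÖRFI, L. and LUGOSI, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

[7] FRONGILLO, R. and WAGGONER, B. (2021). Surrogate regret bounds for polyhedral losses. In *Advances in Neural Information Processing Systems* **34**. arXiv:2110.14031.

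[8] GOPALAN, P., KALAI, A. T., REINGOLD, O., SHARAN, V. and WIEDER, U. (2022). Omnipredictors. In *Proc. 13th Innovations in Theoretical Computer Science Conference*.

[9] SCOTT, C. (2010). Calibrated surrogate losses for classification with label-dependent costs. Preprint. arXiv:1009.2718.

[10] STEINWART, I. (2007). How to compare different loss functions and their risks. *Constr. Approx.* **26** 225–287.

[11] TEWARI, A. and BARTLETT, P. L. (2007). On the consistency of multiclass classification methods. *J. Mach. Learn. Res.* **8** 1007–1025.

[12] ZHANG, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.* **32** 56–85.

[13] ZHANG, T. (2004). Statistical analysis of some multi-category large margin classification methods. *J. Mach. Learn. Res.* **5** 1225–1251.
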